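# TAIL BOUNDS FOR SUPREMA OF SET-INDEXED PROCESSES BY ALGEBRAIC COMPARISON

Claude

*Autonomous unpublished manuscript*

We bound the distribution of the maximum of a randomly signed sum over a class of sets by the dimension of a space of polynomials. The method applies to classes of "type $(d,D)$," which include all those defined by comparing two max-plus polynomials of degree at most $D$ in $d$ parameters. It gives an explicit bound for every number of signs. For the Brownian bridge $W_\mu$ indexed by a countable class of this type, under any probability measure $\mu$, it gives

$$P\Big\{\sup_C W_\mu(C)>\lambda\Big\}\le \tfrac12 D^d\binom{2d}{d}P\{\chi^2_{2d+1}>4\lambda^2\}$$

whenever $\lambda>0$ and the right side is at most $\frac12$. The constant is best possible for every $d$ and $D$. For orthants in $\mathbb R^k$, the method extends the Gnedenko–Korolyuk formula for two samples of equal size to an inequality that holds conditionally on any pooled sample. In three dimensions it shows that the largest tail of the limiting one-sided Kolmogorov–Smirnov law is $(8\lambda^4+2\lambda^2+1)e^{-2\lambda^2}$, with exponentially small relative error as $\lambda\to\infty$.

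*Key words and phrases.* Suprema of empirical processes, Kolmogorov–Smirnov tests, Rademacher sums, Gaussian random fields, Hilbert functions.

**1. Introduction.** On the line, the law of the one-sided Kolmogorov–Smirnov (KS) statistic can be found by reflecting a path. If $F_n$ and $G_n$ are the empirical distribution functions (d.f.s) of two independent samples of size $n$ from one continuous d.f., then Gnedenko and Korolyuk (1951) showed in this way that

$$P\Big\{\sup_t\,(F_n(t)-G_n(t))\ge \frac hn\Big\}=\binom{2n}{n-h}\Big/\binom{2n}{n},\qquad h=1,\dots,n. \tag{1.1}$$

The limit of (1.1) is the tail $e^{-2\lambda^2}$ of the maximum of a Brownian bridge.

In $\mathbb R^k$ the law depends on the underlying d.f. $F$, and its limit is that of the maximum $M_F$ of a pinned Brownian sheet. Kiefer (1961) found the exponential rate of the tail. Adler and Brown (1986) proved that $P\{M_F>\lambda\}\le c_k\lambda^{2(k-1)}e^{-2\lambda^2}$ for large $\lambda$ and all continuous $F$. The power is right, since for the uniform distribution on the cube

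$$P\{M_F>\lambda\}\ge e^{-2\lambda^2}\sum_{i=0}^{k-1}\frac{(2\lambda^2)^i}{i!} \tag{1.2}$$

[Goodman (1976), Cabaña (1984), Adler and Brown (1986)]. For $k=2$, Adler and Brown obtained an explicit bound, with leading term $8\lambda^2e^{-2\lambda^2}$, by a Slepian comparison with a worst $F$. For $k\ge3$ they saw no worst $F$ to compare with, and their constant is not identified. Asymptotic formulae for a fixed $F$, under regularity conditions, can be found in Hogan and Siegmund (1986) and Bai and Kalaj (2021).

The position is similar for other classes of sets. Sharpening Alexander (1984), Talagrand (1994) showed that the empirical process over a Vapnik–Červonenkis (VC) class of dimension $d$ has a tail of order at most $\lambda^{2d-1}e^{-2\lambda^2}$. These proofs cut the class into small pieces, and the constant is lost when the pieces are added up.

Our starting point is that the object with which one compares need not be a distribution, or a class of sets at all. We show that the outcomes on which the supremum is large give linearly independent vectors in a space built from certain polynomials. The dimension of that space is greatest when the polynomials are generic, and it can then be estimated without reference to the original problem.

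The main results concern the classes of type $(d,D)$ defined in Section 4. Examples are orthants, boxes, polyhedra with prescribed facet normals, unions of a bounded number of intervals, max-plus half-spaces and all classes of VC dimension one. Theorem 4.1 bounds the tail of the Rademacher maximum over such a class, for every finite set of points, and is an equality for half-lines on distinct points. In the Gaussian limit it leads to

$$P\Big\{\sup_C W_\mu(C)>\lambda\Big\}\le\Psi_{d,D}(\lambda):=\frac{(2D)^d}{d!}\int_{2\lambda}^\infty v^{2d}\varphi(v)\,dv \tag{1.3}$$

for every $\mu$, provided $\lambda>0$ and $\Psi_{d,D}(\lambda)\le\frac12$. This is the bound displayed in the abstract. It has Talagrand's order, and Theorem 5.1 shows that its constant cannot be lowered for any $d$ or $D$.

Orthants admit a finer treatment. Theorem 3.1 extends (1.1) to every dimension, as a bound on the permutation distribution given any pooled sample. It supplies a closed-form conservative $p$-value for the multivariate Smirnov test of Bickel (1969) with equal sample sizes. [Jacobs, Namjoo and Phillips (2025) obtain a finite-sample test from sample complexity bounds instead.] Its limit is the counterpart of (1.2),

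$$P\{M_F>\lambda\}\le e^{-2\lambda^2}\sum_{i=0}^{k-1}\frac{(4\lambda^2)^i}{i!}\qquad\text{for all }F,\ k\text{ and }\lambda>0, \tag{1.4}$$

and the leading coefficient is best possible for $k\le4$. For $k=3$ we prove that, for some $c>0$,

$$\sup_F P\{M_F>\lambda\}=(8\lambda^4+2\lambda^2+1)e^{-2\lambda^2}+O\big(e^{-(2+c)\lambda^2}\big),\qquad\lambda\to\infty. \tag{1.5}$$

One distribution, carried by three segments with a common endpoint, attains the right side. To this accuracy, then, there is a worst $F$ in three dimensions.

The method has limits. Its finite-sample results concern fair signs and two samples of equal size, and the one-sample process is covered only through its Gaussian limit. We do not prove (1.3) for general VC classes, or for half-spaces with arbitrary real covariates, and we make no claim of sharpness in (1.4) for $k\ge5$.

The algebra has several precedents. Lattice paths that touch a line describe the initial ideal of a power of a single linear form in the squarefree algebra [Jonsson Kling et al. (2024); see also Booth, Singh and Vraciu (2024)]. That description contains the case $k=1$ of our Lemma 2.1. Sturmfels and Xu (2010) use degenerations to compute Hilbert functions of the kind met below, and Boij and Lundqvist (2026) identify our $H_2$ with a count of paths in a strip. The case $r=0$ of Theorem 4.1 is close to the count of zero-patterns by Rónyai, Babai and Ganapathy (2001). None of these results is assumed here.

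Section 2 contains the supporting algebra, Section 3 treats the KS statistic, Section 4 treats general classes, and Section 5 gives the matching lower bounds.

We shall use the following notation. The $N(0,s)$ density is $\varphi_s$, with $\varphi=\varphi_1$, and $\bar\Phi$ is the standard normal tail. For a probability space $(\mathscr X,\mu)$, let $Z$ be Gaussian white noise with control measure $\mu$, and put

$$W_\mu(C)=Z(C)-\mu(C)Z(\mathscr X),\qquad Y_\mu(C)=Z(C)-\tfrac12Z(\mathscr X).$$

We take separable versions throughout. If $\mu$ has d.f. $F$ on $\mathbb R^k$, then $M_F=\sup_tW_\mu(\{x:x\le t\})$, the order being coordinatewise. A property of a list of polynomials holds *generically* if it holds whenever their coefficients lie outside the zero set of some nonzero polynomial. Finitely many generic properties can be imposed together. A matrix whose entries are polynomials in the coefficients has its largest rank generically.

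**2. Three lemmas on linear forms.** Fix $N$ and let

$$A=\mathbb C[z_1,\dots,z_N]/(z_1^2,\dots,z_N^2).$$

The monomials $z_B=\prod_{j\in B}z_j$ with $|B|=b$ form a basis of the degree $b$ part $A_b$. Given linear forms $\ell_1,\dots,\ell_k\in A_1$, let $I$ be the ideal they generate. Thus $(I^h)_b$ is spanned by the products of $h$ of the $\ell_i$, repetitions allowed, with elements of $A_{b-h}$. Set

$$\Gamma_k(b,h)=\max\dim(I^h)_b,\qquad H_k(r)=\min\dim(A/I)_r=\binom Nr-\Gamma_k(r,1),$$

the extrema being over all choices of the forms. Both are attained generically. We put $H_0(r)=\binom Nr$.

Now take any points $x_1,\dots,x_N\in\mathbb R^k$, not necessarily distinct. For $t\in\mathbb R^k$ and $B\subset\{1,\dots,N\}$ define

$$C(t)=\{j:x_j\not\le t\},\qquad e(B)=\max_t\big(|C(t)\cap B|-|C(t)\setminus B|\big).$$

The first lemma takes the place of Slepian's inequality.

LEMMA 2.1. *For $1\le h\le b\le N$, at most $\Gamma_k(b,h)$ sets $B$ of size $b$ have $e(B)\ge h$.*

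PROOF. For $\tau>1$ put $\ell_i=\sum_j\tau^{x_{ji}}z_j$, where $x_{ji}$ is the $i$th coordinate of $x_j$. Let $|B|=b$ and $e(B)\ge h$. Choose $t$ attaining $e(B)$ and write $C=C(t)$. After a small increase in all coordinates of $t$, which does not change $C$, the number $\max_i(x_{ji}-t_i)$ is positive for $j\in C$ and negative for $j\notin C$. The form

$$\ell=\sum_i\tau^{-t_i}\ell_i=\sum_jc_jz_j,\qquad c_j=\sum_i\tau^{x_{ji}-t_i},$$

belongs to $I$. As $\tau\to\infty$ we have $c_j\to\infty$ on $C$ and $c_j\to0$ off $C$.

Write $c_S=\prod_{j\in S}c_j$, $m=|B\cap C|$ and $\ell'=\sum_{j\in C\setminus B}c_jz_j$, and define

$$w_B=\frac{z_{B\setminus C}\,(\ell-\ell')^m}{m!\,c_{B\cap C}}\in A_b. \tag{2.1}$$

Any power of $\ell'$ with exponent greater than $|C\setminus B|$ is zero in $A$. By the binomial theorem, $w_B$ is therefore a multiple of $\ell^{\,m-|C\setminus B|}=\ell^{\,e(B)}$, and so lies in $(I^h)_b$.

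On the other hand, expanding (2.1) in the variables gives

$$w_B=\sum_S\frac{c_S}{c_{B\cap C}}\,z_{(B\setminus C)\cup S},$$

where $S$ runs over the sets of size $m$ disjoint from $B\triangle C$. The term $S=B\cap C$ is $z_B$. Any other $S$ arises from $B\cap C$ by exchanging some points of $C$ for points outside $C$, and its coefficient tends to zero. Hence $w_B\to z_B$.

The forms $\ell_i$ do not depend on $B$. For large $\tau$, the vectors $w_B$ are thus linearly independent elements of one space $(I^h)_b$, and the lemma follows.

Lemma 2.1 can also be read in the opposite direction, since every configuration of points gives information about the generic forms. For $0\le r\le N/2$ put

$$q_r=1-\binom N{r-1}\Big/\binom Nr=\frac{N-2r+1}{N-r+1}.$$

LEMMA 2.2. *For $0\le r\le N/2$ and $k\ge0$, we have $H_k(r)\le\binom Nr q_r^{\,k}$.*

PROOF. We may suppose $r,k\ge1$. Lemma 2.1 with $h=1$ shows that, for every configuration in $\mathbb R^k$,

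$$H_k(r)\le\#\{B:|B|=r,\ e(B)\le0\}. \tag{2.2}$$

Let the $k$ coordinates of the configuration be independent uniform random permutations of $1,\dots,N$. If $e(B)\le0$ and the points are listed in decreasing order of any one coordinate, then no initial segment has a strict majority in $B$. For fixed $B$, these $k$ events are independent, and each has probability $q_r$ by the ballot theorem. Now take expectations in (2.2).

The last lemma is the decomposition of Eliahou and Kervaire (1990) in a simple case.

LEMMA 2.3. *For $1\le h\le b\le N$,*

$$\Gamma_k(b,h)\le\sum_{i=0}^{k-1}\binom{h+i-1}{i}H_i(b-h).$$

PROOF. Take generic forms. Let $U_i$ be a complement in $A_{b-h}$ of the degree $b-h$ part of $(\ell_1,\dots,\ell_i)$, so that $\dim U_i=H_i(b-h)$. There are $\binom{h+i-1}{i}$ formal monomials $M$ of degree $h$ in the $\ell_j$ whose largest index is $i+1$. It suffices to show that the corresponding spaces $MU_i$ together span $(I^h)_b$.

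Given such an $M$ and $f\in A_{b-h}$, write $f=u+\sum_{j\le i}\ell_jf_j$ with $u\in U_i$. Then

$$Mf=Mu+\sum_{j\le i}(M\ell_j/\ell_{i+1})(\ell_{i+1}f_j).$$

Each monomial $M\ell_j/\ell_{i+1}$ has a smaller sum of indices than $M$, and induction on this sum finishes the proof.

**3. The Kolmogorov–Smirnov case.** The three lemmas give the multivariate form of (1.1) at once.

THEOREM 3.1. *Let any $2n$ points of $\mathbb R^k$ be split uniformly at random into two samples of size $n$, with empirical d.f.s $F_n$ and $G_n$. Then for $h=1,\dots,n$,*

$$P\Big\{\sup_t(F_n(t)-G_n(t))\ge\frac hn\Big\}\le\frac{\binom{2n}{n-h}}{\binom{2n}{n}}\sum_{i=0}^{k-1}\binom{h+i-1}{i}\Big(\frac{2h+1}{n+h+1}\Big)^i. \tag{3.1}$$

PROOF. Let $N=2n$ and let $B$ index the second sample. Since the samples have the same size, $n\sup_t(F_n(t)-G_n(t))=e(B)$. By Lemmas 2.1 and 2.3, the probability in (3.1) is at most

$$\binom{2n}{n}^{-1}\sum_{i=0}^{k-1}\binom{h+i-1}{i}H_i(n-h). \tag{3.2}$$

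Apply Lemma 2.2.

Averaging over the pooled sample shows that (3.1) also holds for independent samples from any common $F$. By symmetry, twice the right side bounds the two-sided statistic.

THEOREM 3.2. *Inequality* (1.4) *holds for every d.f. $F$ on $\mathbb R^k$ and every $\lambda>0$. If $k=3$, then also*

$$P\{M_F>\lambda\}\le(1+4\lambda^2)e^{-2\lambda^2}+2\lambda^2\sum_{m=1,3,5,\dots}(4m^2\lambda^2-1)e^{-2m^2\lambda^2}. \tag{3.3}$$

PROOF. Take independent samples from $F$, and put $N=2n$ and $h=\lceil\lambda\sqrt N\rceil$. The finite-dimensional distributions of $\sqrt{n/2}\,(F_n-G_n)$ converge to those of the pinned sheet. By the portmanteau theorem and separability, $P\{M_F>\lambda\}$ is at most the lower limit of (3.2). Since

$$\binom{2n}{n-h}\Big/\binom{2n}n\to e^{-2\lambda^2},\qquad\frac{h(2h+1)}{n+h+1}\to4\lambda^2,$$

Lemma 2.2 gives (1.4).

For (3.3) we treat the term $i=2$ differently, using (2.2) with $x_j=(j,-j)$. Associate with a set $B$ of size $n-h$ the walk whose $j$th step is $-1$ on $B$ and $+1$ elsewhere. It goes from $0$ to $2h$. If $e(B)\le0$, then every initial and final segment has a nonnegative sum, so the walk stays in $[0,2h]$.

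Let $\nu(x)=\binom N{(N-x)/2}$ and $L=2h+2$. Repeated reflection in $-1$ and $2h+1$ counts these walks and gives

$$H_2(n-h)\le\sum_{m=1,3,5,\dots}\big[\nu(mL-2)-2\nu(mL)+\nu(mL+2)\big].$$

Direct calculation shows that

$$\nu(x-2)-2\nu(x)+\nu(x+2)=\binom{N+2}{(N+2-x)/2}\frac{x^2-N-2}{(N+1)(N+2)}.$$

At $x=mL$, the ratio of this binomial coefficient to $\binom Nn$ tends to $4e^{-2m^2\lambda^2}$, and it is at most $4\exp(-x^2/(4N+8))$. Since $\binom{h+1}2\sim\lambda^2N/2$, dominated convergence gives (3.3).

REMARK. By (1.4), the values $1.66$, $2.00$ and $2.29$ are conservative five percent points of $M_F$ for $k=2,3,4$, whatever $F$ may be. By (1.2), no values with this property can be smaller than $1.53$, $1.77$ and $1.96$.

**4. Bounds for general classes.** Lemma 2.1 rested on coefficients that were very large on a set and very small off it. We now make this a definition. Let $d,D\ge1$ be integers.

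DEFINITION. A nonempty class $\mathscr C$ of subsets of $\mathscr X$ is of *type* $(d,D)$ if the following holds. For any $x_1,\dots,x_N\in\mathscr X$ and $\varepsilon>0$, there are polynomials $f_j,g_j\in\mathbb C[\xi_1,\dots,\xi_d]$ of degree at most $D$ such that every $C\in\mathscr C$ has a point $\xi\in\mathbb C^d$ with

$$|g_j(\xi)|<\varepsilon|f_j(\xi)|\ \text{ if }x_j\in C,\qquad|f_j(\xi)|<\varepsilon|g_j(\xi)|\ \text{ if }x_j\notin C. \tag{4.1}$$

Exchanging $f_j$ and $g_j$ shows that the type is preserved by taking symmetric differences with a fixed set, and in particular by taking complements.

Given points $x_1,\dots,x_N$ and independent fair signs $\epsilon_1,\dots,\epsilon_N$, put

$$S(\mathscr C)=\max_{C\in\mathscr C}\sum_{j=1}^N\epsilon_j\big(2I_C(x_j)-1\big).$$

Thus $\frac12(N-S(\mathscr C))$ is the least number of errors with which $\mathscr C$ can fit random labels. Our two main results are as follows.

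THEOREM 4.1. *If $\mathscr C$ is of type $(d,D)$, then for any $x_1,\dots,x_N$ and any integer $r$ with $0\le r\le N/2$,*

$$P\{S(\mathscr C)\ge N-2r\}\le2^{-N}\sum_{s=0}^r\binom Ns\binom{D(N-2s)+d}{d}\Big(\frac{N-2s+1}{N-s+1}\Big)^d. \tag{4.2}$$

THEOREM 4.2. *Let $\mathscr C$ be a countable class of measurable sets, of type $(d,D)$, in any probability space $(\mathscr X,\mu)$. For every $\lambda>0$,*

$$P\Big\{\sup_{C\in\mathscr C}Y_\mu(C)>\lambda\Big\}\le\Psi_{d,D}(\lambda).$$

*If $\Psi_{d,D}(\lambda)\le\frac12$, the same bound holds with $W_\mu$ in place of $Y_\mu$.*

Before the proofs, we describe two sources of such classes.

LEMMA 4.1. (a) *Let $\alpha$ range over the vectors of $d$ nonnegative integers with sum at most $D$. Let $a_\alpha,b_\alpha:\mathscr X\to[-\infty,\infty)$ be arbitrary, subject to $\max_\alpha b_\alpha>-\infty$. Then the sets*

$$C_t=\Big\{x:\max_\alpha\big(a_\alpha(x)+\alpha\cdot t\big)>\max_\alpha\big(b_\alpha(x)+\alpha\cdot t\big)\Big\},\qquad t\in\mathbb R^d, \tag{4.3}$$

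*form a class of type $(d,D)$.*

(b) *Every class of VC dimension one is of type $(1,1)$.*

PROOF. (a) There are finitely many traces on $x_1,\dots,x_N$. Choose one $t$ for each. Let $\delta>0$ be smaller than every positive difference between the two maxima in (4.3), at these $t$ and $x_j$. Then

$$f_j=\sum_\alpha\tau^{a_\alpha(x_j)}\xi^\alpha,\qquad g_j=\tau^\delta\sum_\alpha\tau^{b_\alpha(x_j)}\xi^\alpha,\qquad\xi_i=\tau^{t_i}$$

satisfy (4.1) for large $\tau$.

(b) Taking symmetric differences with one member, we may assume $\varnothing\in\mathscr C$. Let $T_j$ be the set of traces that contain $x_j$. No two points are shattered, so any two of the $T_j$ are nested or disjoint. If $T_j$ is empty, take $f_j=0$ and $g_j=1$.

Give the distinct nonempty sets $T$ among the $T_j$ distinct nonzero labels $c_T$. Let $\rho(T)$ be the number of them that properly contain $T$. For each trace $C$ and each $T$ put

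$$\xi_C=\sum_{T'\ni C}c_{T'}\tau^{-\rho(T')},\qquad\xi_T=\sum_{T'\supseteq T}c_{T'}\tau^{-\rho(T')}.$$

If $C\in T$, then $\xi_C-\xi_T=O(\tau^{-\rho(T)-1})$. If $C\notin T$, then this polynomial in $1/\tau$ has a nonzero coefficient at $\tau^{-\rho(T)}$. So $f_j=\tau^{-\rho(T_j)-1/2}$ and $g_j=\xi-\xi_{T_j}$ satisfy (4.1) at $\xi_C$ for large $\tau$.

By (a), orthants and boxes in $\mathbb R^k$ are of types $(k,1)$ and $(2k,1)$, and polyhedra with $d$ prescribed facet normals are of type $(d,1)$. The half-spaces $\{(x,y):x\cdot t>y\}$ are of type $(d,D)$ when $y$ is real and $x$ ranges over the same vectors as $\alpha$. Unions of intervals appear in (5.4) below. Part (b) is related to the description by trees of the degenerations of the diagonal in a product of projective lines [Cartwright and Sturmfels (2010)].

PROOF OF THEOREM 4.1. Identify each set with its trace on $\{1,\dots,N\}$, and each outcome with $B=\{j:\epsilon_j=1\}$. The event in (4.2) is then the family

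$$\mathscr B=\{B:|B\triangle C|\le r\text{ for some }C\in\mathscr C\}.$$

We shall bound $|\mathscr B|$ by the codimension of a space of polynomials, and then estimate that codimension.

Let $\mathscr V$ be the span of the $2^N$ monomials $m_B=\prod_{j\in B}u_j\prod_{j\notin B}v_j$. Given polynomials $f_j,g_j$ of degree at most $D$, write $[p]$ for the polynomial in $\xi$ obtained from $p(u,v)$ by substituting $u_j=f_j(\xi)$ and $v_j=g_j(\xi)$. Put

$$\mathscr V_s=\{p\in\mathscr V:[\partial p]=0\text{ for every partial derivative }\partial\text{ in }(u,v)\text{ of order less than }s\},$$

so that $\mathscr V=\mathscr V_0\supseteq\mathscr V_1\supseteq\cdots$.

First take $f_j,g_j$ as in (4.1), with $\varepsilon=2^{-N}$. For $B\in\mathscr B$ choose $C$ with $|B\triangle C|\le r$, and let $\xi$ be the point belonging to $C$. Define

$$\partial_B=\prod_{j\in B\setminus C}\frac\partial{\partial u_j}\prod_{j\in C\setminus B}\frac\partial{\partial v_j},\qquad L_B(p)=\frac{[\partial_Bp](\xi)}{\prod_{j\in B\cap C}f_j(\xi)\prod_{j\notin B\cup C}g_j(\xi)}.$$

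The denominator is nonzero by (4.1). The functional $L_B$ vanishes on $\mathscr V_{r+1}$, and $L_B(m_B)=1$. For $B'\ne B$, the value $L_B(m_{B'})$ is zero unless $B'$ agrees with $B$ on $B\triangle C$. In that case it is a nonempty product of ratios, each of modulus less than $\varepsilon$.

The matrix $(L_B(m_{B'}))_{B,B'\in\mathscr B}$ is therefore strictly diagonally dominant. So the $L_B$ are linearly independent, and

$$|\mathscr B|\le\dim\mathscr V/\mathscr V_{r+1}. \tag{4.4}$$

The right side of (4.4) is the rank of a matrix whose entries are polynomials in the coefficients of the $f_j$ and $g_j$. Hence (4.4) remains true for generic $f_j,g_j$, which we use from now on. In particular, these $2N$ polynomials have degree exactly $D$ and are pairwise coprime. By Lemma 2.2, it is enough to prove that

$$\dim\mathscr V_s/\mathscr V_{s+1}\le H_d(s)\binom{D(N-2s)+d}{d},\qquad0\le s\le N/2. \tag{4.5}$$

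For $s=0$ this holds because $[p]$ has degree at most $DN$.

Let $s\ge1$ and $p\in\mathscr V_s$. Since $p$ is a linear form in each pair $(u_j,v_j)$, a nonzero derivative of order $s$ involves one variable from each of $s$ different pairs. If $p'$ is a derivative of $p$ of order $s-1$ not involving the $j$th pair, Euler's identity gives

$$f_j\,[\partial p'/\partial u_j]+g_j\,[\partial p'/\partial v_j]=[p']=0. \tag{4.6}$$

For $|E|=s$, write $\partial^u_E=\prod_{j\in E}\partial/\partial u_j$, define $\partial_E^v$ in the same way, and consider the rational function

$$\sigma_E=[\partial_E^up]\Big/\prod_{j\in E}g_j.$$

By (4.6), $\sigma_E$ determines $[\partial p]$ for all the order $s$ derivatives in the pairs indexed by $E$. The linear map $p\mapsto\sigma=(\sigma_E)_{|E|=s}$ on $\mathscr V_s$ therefore has kernel $\mathscr V_{s+1}$.

Equation (4.6) also gives $\sigma_E\prod_{j\in E}f_j=(-1)^s[\partial_E^vp]$. The denominator of $\sigma_E$ thus divides two coprime polynomials, so $\sigma_E$ is a polynomial. Its degree is at most $D(N-s)-Ds=D(N-2s)$. This accounts for the binomial coefficient in (4.5).

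It remains to show that $H_d(s)$ of the $\sigma_E$ determine the others. For $|E'|=s-1$, differentiate the identity $[\partial^u_{E'}p]=0$ with respect to $\xi_i$. Using (4.6) and dividing by $\prod_{j\in E'}g_j$, we obtain

$$\sum_{j\notin E'}\omega_{ij}\,\sigma_{E'\cup\{j\}}=0,\qquad\omega_{ij}=g_j\frac{\partial f_j}{\partial\xi_i}-f_j\frac{\partial g_j}{\partial\xi_i},\qquad i=1,\dots,d. \tag{4.7}$$

At a given $\xi$, the rows of this linear system are the coefficient vectors of the elements $z_{E'}\ell_i$ of $A_s$, where $\ell_i=\sum_j\omega_{ij}(\xi)z_j$.

The numbers $\omega_{ij}(0)$ can be given any values, by taking $g_j=1$ and $f_j$ linear. For generic $f_j,g_j$, the system (4.7) therefore has a minor of order $\binom Ns-H_d(s)$ that is nonzero at $\xi=0$, and hence nonzero as a polynomial. If the $H_d(s)$ unknowns outside this minor vanish, then all of $\sigma$ vanishes. This proves (4.5) and the theorem.

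COROLLARY 4.1. *For every $N$, among all classes of VC dimension one and all choices of $N$ points, $S(\mathscr C)$ is stochastically largest for the half-lines $(-\infty,t]$ and distinct real points. In that case* (4.2) *is an equality, with $d=D=1$.*

PROOF. For half-lines, $S(\mathscr C)$ is twice the maximum of a simple random walk less its final value, as in Pitman (1975). It is therefore nonnegative. Let $y=N-2s\ge0$. By reflection, for each $m=0,\dots,y$ there are $\binom Nsq_s$ walks with maximum $m$ and final value $2m-y$. Summing over $m$ gives the $s$th term of (4.2). Now use Lemma 4.1(b) and Theorem 4.1.

PROOF OF THEOREM 4.2. By monotone convergence we may take $\mathscr C$ finite. Draw the $x_j$ independently from $\mu$. By the central limit theorem, $S(\mathscr C)/(2\sqrt N)$ converges in law to $\max_CY_\mu(C)$. With $\Sigma_N$ denoting a sum of $N$ fair signs, (4.2) implies

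$$P\{S(\mathscr C)>2\lambda\sqrt N\}\le\frac1{d!}E\bigg\{\Big(\frac{2(D\Sigma_N+d)(\Sigma_N+1)}{N}\Big)^d;\ \Sigma_N>2\lambda\sqrt N\bigg\}.$$

All moments of $\Sigma_N/\sqrt N$ are bounded in $N$, so the right side tends to $\Psi_{d,D}(\lambda)$. This proves the first assertion.

For the second we use a consequence of Ehrhard's (1983) inequality, due to Fogarty [(2026), Corollary 2.2]. Let $X$ and $Y$ be centred Gaussian vectors such that $\operatorname{cov}Y-\operatorname{cov}X$ is positive semidefinite. If $K$ is closed and convex and $P\{Y\in K\}\ge\frac12$, then $P\{X\in K\}\ge P\{Y\in K\}$.

Here $Y_\mu(C)=W_\mu(C)+(\mu(C)-\frac12)Z(\mathscr X)$, and $Z(\mathscr X)$ is independent of $W_\mu$. The result therefore applies with $K=(-\infty,\lambda]^{\mathscr C}$, and the proof is complete.

**5. Worst cases.** We now show that the constant in (1.3) is exact, and we establish (1.5).

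THEOREM 5.1. *For all $d,D\ge1$ and $\eta\in(0,1)$, there are a probability measure $\mu$ and a countable class $\mathscr C$ of type $(d,D)$ such that*

$$\liminf_{\lambda\to\infty}\frac{P\{\sup_{C\in\mathscr C}W_\mu(C)>\lambda\}}{\Psi_{d,D}(\lambda)}\ge(1-\eta)^d.$$

For $k\ge2$, let $F^*_k$ be the d.f. of the following random vector. Choose $J$ uniformly from $\{1,\dots,k\}$ and, independently, $\theta$ uniformly from $[0,1/k]$. The $J$th coordinate is $\theta$ and all the others are $-\theta$. Up to a change of marginals, $F_2^*$ is the worst case used by Adler and Brown.

THEOREM 5.2. *For $F=F_k^*$ and $k=2,3,4$, the ratio of the two sides of* (1.4) *tends to one as $\lambda\to\infty$. For $k=3$, relation* (1.5) *holds, and it remains true with $P\{M_{F_3^*}>\lambda\}$ on the left.*

In all these examples the field is locally a sum of independent Brownian motions, and we shall count its local maxima. Put $\psi_s(x)=-\varphi_s'(x)=(x/s)\varphi_s(x)$.

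Call a field $X$ *additive* on a box $R=\prod_{i=1}^k[a_i,c_i]$ if it can be written there as

$$X(t)=\sum_i\beta_i(t_i)+L.$$

Here the $\beta_i$ are independent Brownian motions with $\beta_i(a_i)=0$, and $L$ is a function of the terminal values $\beta_i(c_i)$ and of an independent random vector $\zeta$. We also allow a change of measure whose density is a function of the same variables. For $t\in R$ write

$$U_i=\beta_i(t_i),\qquad V_i=\beta_i(t_i)-\beta_i(c_i).$$

Both are increments of $X$.

LEMMA 5.1. *An additive field has an a.s. unique maximizer $t^*$ in $R$, and for Borel $Q\subset R$,*

$$P\{t^*\in Q,\ X(t^*)>\lambda\}=\int_QE\Big\{\prod_{i=1}^k\frac{2U_i^+V_i^+}{(t_i-a_i)(c_i-t_i)};\ X(t)>\lambda\Big\}dt. \tag{5.1}$$

PROOF. For Brownian motion on $[0,T]$, consider the time of the maximum, the maximum, and its excess over the terminal value. The time is a.s. unique, and the three have joint density $2\psi_s(x)\psi_{T-s}(y)$ for $0<s<T$ and $x,y>0$ [Karatzas and Shreve (1991), Proposition 2.8.15]. Apply this to each $\beta_i$. The terminal values are the differences $x-y$, so $L$ and the change of measure enter both sides of (5.1) in the same way.

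To combine boxes, suppose $X$ is continuous, centred and Gaussian, with variance $\sigma^2(t)\le\frac14$ and with $\operatorname{var}(X(t)-X(t'))>0$ for $t\ne t'$. Take finitely many disjoint half-open cubes $Q$ of side $\delta$. For each, take a closed box $R(Q)$ on which $X$ is additive and which contains all parameter points within distance $\delta$ of $Q$, in the maximum norm. Let $E_Q$ be the event in (5.1) for $Q$ and $R(Q)$. We claim that for some $c>0$,

$$P\{\sup X>\lambda\}\ge\sum_QP\{E_Q\}-O\big(e^{-(2+c)\lambda^2}\big). \tag{5.2}$$

Indeed, if two of the events occur, their maximizers $t,t'$ are at least $\delta$ apart. Otherwise each would lie in the other's box, contrary to uniqueness. Over the compact set of such pairs,

$$\operatorname{var}(X(t)+X(t'))\le1-\operatorname{var}(X(t)-X(t'))\le1-c'$$

for some $c'>0$. A bounded centred Gaussian field with variances at most $v$ exceeds a large level $y$ with probability at most $e^{-ay^2}$, for any fixed $a<1/(2v)$ [Marcus and Shepp (1971)]. Applied to $X(t)+X(t')$ with $y=2\lambda$, this bounds each intersection by $O(e^{-(2+c)\lambda^2})$. Bonferroni's inequality gives (5.2).

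LEMMA 5.2. *Let $X$ be a Gaussian field as above on an open set $G\subset\mathbb R^k$, additive on every closed box in $G$. Suppose that the regression coefficients of $U_i/(t_i-a_i)$ and $V_i/(c_i-t_i)$ on $X(t)$ are $1/u$ and $1/(1-u)$, for some $u=u(t)\in(0,1)$. Then for each compact $K\subset G$ there is a $c>0$ such that, as $\lambda\to\infty$,*

$$P\{\sup X>\lambda\}\ge(1-o(1))(8\lambda^2)^k\int_K\bar\Phi(\lambda/\sigma(t))\,dt-O\big(e^{-(2+c)\lambda^2}\big). \tag{5.3}$$

PROOF. Cover $K$ by grid cubes $Q$ of side $\delta$, so small that their closed $\delta$-neighbourhoods $R(Q)$ lie in $G$. The residuals of the $U_i$ and $V_i$ after regression on $X(t)$ are independent of $X(t)$ and have variances at most one. With probability $1-o(1)$, uniformly in $t$, they all exceed $-\sqrt\lambda$. If also $X(t)>\lambda$ and $\lambda$ is large, then the product in (5.1) is at least

$$\Big(\frac{2\lambda^2}{u(1-u)}\Big)^k\Big(1-\frac1{\delta\sqrt\lambda}\Big)^{2k}\ge(1-o(1))(8\lambda^2)^k.$$

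Now apply (5.2).

PROOF OF THEOREM 5.1. It suffices to find an example for $Y_\mu$. To see this, pass to $\mathscr X\times\{0,1\}$ with the product of $\mu$ and the uniform measure, and replace $C$ by $(C\times\{1\})\cup(C^c\times\{0\})$. The type is unchanged. The bridge indexed by the new class has covariance $\frac14-\frac12\mu(C\triangle C')$, which is that of $Y_\mu$.

Let $G=\{t:0<t_1<\dots<t_d<1-\eta\}$, and for $t\in G$ put

$$C_t=\Big\{x\in[0,1-\eta]:\max_{i\text{ odd}}\sum_{j=1}^i(x-t_j)>\max_{i\text{ even}}\sum_{j=1}^i(x-t_j)\Big\}, \tag{5.4}$$

where $0\le i\le d$. Apart from endpoints, $C_t$ consists of the points that exceed an odd number of the $t_j$. These sets form a class of type $(d,1)$, by Lemma 4.1(a) with parameters $-(t_1+\dots+t_i)$.

Give the interval Lebesgue measure, and adjoin $dD$ atoms $(i,l)$, $1\le i\le d$, $1\le l\le D$, each of mass $\eta/(dD)$. For $\mathbf l\in\{1,\dots,D\}^d$ let

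$$C_{t,\mathbf l}=C_t\cup\{(1,l_1),\dots,(d,l_d)\}.$$

This class is of type $(d,D)$. In the polynomials of degree one that serve for the $C_t$, substitute $\xi_i=\tau\prod_{l=1}^D(\xi_i'-l)$. For large $\tau$, each of the finitely many required values of $\xi_i$ is attained at a $\xi_i'$ as close as we please to any prescribed $l$. For the atom $(i,l)$ we may then take $f=\varepsilon/3$ and $g=\xi_i'-l$.

Fix $\mathbf l$ and put $X(t)=Y_\mu(C_{t,\mathbf l})=\frac12\int(2I_{C_{t,\mathbf l}}-1)\,dZ$. This field has variance $\frac14$. It is additive on each closed box in $G$, since the sides of such a box are disjoint intervals. The covariances of $U_i$ and $V_i$ with $X(t)$ are $\frac12(t_i-a_i)$ and $\frac12(c_i-t_i)$, so Lemma 5.2 applies with $u=\frac12$. Letting $K$ increase to $G$ gives

$$P\{\sup X>\lambda\}\ge(1-o(1))\frac{(1-\eta)^d}{d!}(8\lambda^2)^d\,\bar\Phi(2\lambda).$$

Sets with different $\mathbf l$ differ by at least one atom. As in the proof of (5.2), the $D^d$ exceedance events therefore have pairwise intersections of probability $O(e^{-(2+c)\lambda^2})$. Since $\Psi_{d,D}(\lambda)\sim(8D\lambda^2)^d\bar\Phi(2\lambda)/d!$, the theorem follows. By continuity we may restrict $t$ to rational points, which makes the class countable.

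PROOF OF THEOREM 5.2. Let $\mu$ have d.f. $F_k^*$. For $t_i\in[0,1]$ let $A_i(t_i)=\{y:y_i>x_i\}$, with $x_i\in[-1/k,1/k]$ chosen so that this set has measure $t_i$. Put $C_t=\bigcup_iA_i(t_i)$ and $X(t)=W_\mu(C_t)$. The $C_t$ are complements of orthants, so by symmetry $\sup X$ has the law of $M_F$.

From the definition of $F_k^*$ we have $t_i\ge1/k-x_i$, while $y_i+y_j\le0$ on the support of $\mu$ for $i\ne j$. Hence the $A_i(t_i)$ are a.e. disjoint whenever

$$t_i+t_j<2/k\qquad\text{for all }i\ne j. \tag{5.5}$$

In this region $u:=\mu(C_t)=\sum_it_i<1$ and $\sigma^2(t)=u(1-u)$.

Different points of the region give different sets. For if $C_t=C_{t'}$ a.e., then $\mu(C_{t\vee t'})=\mu(C_t)=\mu(C_{t'})$. Near $t$ and $t'$ the measure is strictly increasing in every coordinate, so $t=t\vee t'=t'$. Since $u<1$, it follows that $\operatorname{var}(X(t)-X(t'))>0$ for $t\ne t'$.

Consider a box whose upper corner $\mathbf c=(c_1,\dots,c_k)$ satisfies (5.5), and put $v=\sum c_i$. On subsets of $C_{\mathbf c}$, the law of $W_\mu$ has density $\varphi_{1-v}(Z(C_{\mathbf c}))/\varphi(0)$ with respect to that of $Z$. So $X$ is additive on the box. The covariances of $U_i$ and $V_i$ with $X(t)$ are $(t_i-a_i)(1-u)$ and $(c_i-t_i)u$, as Lemma 5.2 requires.

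For $k\le4$ and small $\eta>0$, the compact set

$$K=\{t:\min_it_i\ge\eta,\ |u-\tfrac12|\le\eta\}$$

satisfies (5.5). Laplace's method gives

$$\int_K\bar\Phi(\lambda/\sigma(t))\,dt=\int_{1/2-\eta}^{1/2+\eta}\frac{(u-k\eta)^{k-1}}{(k-1)!}\,\bar\Phi\Big(\frac\lambda{\sqrt{u(1-u)}}\Big)du\sim\frac{(\frac12-k\eta)^{k-1}}{(k-1)!}\cdot\frac{e^{-2\lambda^2}}{8\lambda^2}.$$

Inserting this in (5.3) and letting $\eta\to0$ proves the first assertion.

Now let $k=3$. The upper bound in (1.5) follows from (3.3). For the lower bound we evaluate (5.1) more closely, using boxes that reach back to the origin. Take $\delta=0.01$ and the grid cubes $Q=\prod[b_i,b_i+\delta)$ in $[0,\infty)^3$ that meet $\{u\le0.55\}$. Let $R(Q)=\prod[0,c_i]$ with $c_i=b_i+2\delta$. Then $v\le0.61<\frac23$, so (5.5) holds on all these boxes and (5.2) applies.

Write $s_i=c_i-t_i\in(\delta,2\delta]$. The integrand of (5.1) is

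$$\frac8{\varphi(0)}\int_{\substack{x\in(0,\infty)^3\\m>\lambda}}\gamma_t(m)\prod_{i=1}^3\psi_{t_i}(x_i)\,dx,\qquad m=x_1+x_2+x_3, \tag{5.6}$$

where

$$\gamma_t(m)=\int_{(0,\infty)^3}\varphi_{1-v}(m-y_1-y_2-y_3)\prod_{i=1}^3\psi_{s_i}(y_i)\,dy.$$

Taken over all of $\mathbb R^3$, the last integral is a convolution equal to $-\varphi'''_{1-u}(m)$. The omitted part is at most

$$\varphi_{1-u}(m)\,E\Big\{\prod_i|y_i/s_i|;\ \min_iy_i\le0\Big\}$$

in modulus. Here the $y_i$ are jointly normal, with means $s_im/(1-u)\ge\delta m$ and variances at most $2\delta$. With $c$ denoting a positive constant that may change from line to line, we therefore have, uniformly in $t$ and $m\ge1$,

$$\gamma_t(m)=-\varphi'''_{1-u}(m)+O\big(e^{-cm^2}\varphi_{1-u}(m)\big). \tag{5.7}$$

For $x>0$, the function $s\mapsto\psi_s(x)$ is the density of the Brownian passage time to $x$. Integrating $\prod_i\psi_{t_i}(x_i)$ over $\sum t_i=u$ thus gives $\psi_u(m)$. Integrating over $\sum x_i=m$ then contributes a factor $m^2/2$. Decomposing at the passage time to $m$ also gives

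$$\int_0^1\psi_u(m)\varphi_{1-u}(y)\,du=\varphi(m+y),\qquad m,y>0. \tag{5.8}$$

We integrate (5.6) over $\{u\le0.55\}$, which gives a lower bound for $\sum_QP\{E_Q\}$. By (5.8), the error term in (5.7) contributes $O(e^{-(2+c)\lambda^2})$. In the main term, the range of $u$ may be extended to $(0,1)$ at a cost of the same order. This is because $[2u(1-u)]^{-1}>2.02$ for $u>0.55$, and the powers of $m$ and $(1-u)^{-1}$ are absorbed by a small part of the exponent.

Differentiating (5.8) three times in $y$, we conclude from (5.2) that

$$\begin{aligned}P\{M_{F_3^*}>\lambda\}&\ge\int_\lambda^\infty4m^2\,\frac{-\varphi'''(2m)}{\varphi(0)}\,dm-O\big(e^{-(2+c)\lambda^2}\big)\\&=\int_\lambda^\infty(32m^5-24m^3)e^{-2m^2}dm-O\big(e^{-(2+c)\lambda^2}\big).\end{aligned}$$

The last integral equals $(8\lambda^4+2\lambda^2+1)e^{-2\lambda^2}$, and the theorem is proved.
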